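# L² error bounds on the convex hull of one diffusion path, for coefficients that are sums of ridge functions

Claude

*Autonomous unpublished manuscript*

*Abstract.* One path of a uniformly elliptic diffusion in $\mathbb R^d$, $d\ge2$, with bounded drift is observed with step $\Delta$ on $[0,1]$. The diffusion matrix is a sum of at most $p$ ridge functions with $\beta$-Hölder profiles, where $p$ and $\beta\ge1$ are known. The directions are unknown and may be arbitrarily close to each other. Let $K$ be a compact convex set containing the starting point. On the event that the convex hull of the path contains a fixed neighbourhood of $K$, we estimate the matrix in $L^2(K,dx)$ at the scalar rate $\Delta^{\beta/(2\beta+1)}$, in probability and uniformly over the model. This rate is minimax when $K$ has interior points. The main tool is a sampling inequality for ridge functions along the path, valid for all well visited directions at once.

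## Definition of the estimator.

Fix $d\ge2$ and $0<m<1<M$. Let $\mathcal A$ be the set of maps $a$ from $\mathbb R^d$ to the symmetric $d\times d$ matrices with $mI\le a\le MI$ and $|a(x)-a(y)|\le M|x-y|$. Here $|\cdot|$ is the Euclidean norm of a vector or matrix. For $a\in\mathcal A$ the root $\sigma=a^{1/2}$ is Lipschitz, and $X$ denotes the strong solution of
$$dX_t=\sigma(X_t)\,dW_t,\qquad X_0=0 .$$
The data are $X_0,X_\Delta,\dots,X_{N\Delta}$ with $N\Delta=1$.

In dimension one, the estimator of [Florens-Zmirou, 1993] averages the squared increments that start near a given point. [Chorowski, 2014] bounds its mean squared error by $C\Delta^{2/3}$ on the event that the local time is bounded from below. The minimax rate for smoothness $\beta$ is $\Delta^{\beta/(2\beta+1)}$ ([Hoffmann, 1999]).

For $d\ge2$ the path is a Lebesgue null set and has no local time. [Gloter and Yoshida, 2026] accordingly describe the methods for a fixed time interval as confined to visited regions and to dimension one. Multivariate risk bounds use a growing horizon ([Hoffmann and Ray, 2022], [Gloter and Yoshida, 2026]) or many independent paths ([arXiv:2612.43998]). We show that one path on $[0,1]$ suffices, on a set of full dimension, if $a$ has the projection pursuit form of [Friedman and Stuetzle, 1981]. The classical univariate rates for additive and projection pursuit regression ([Stone, 1985], [Chen, 1991]) assume a design with a density, so they do not apply here.

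Let $\mathbb S$ be the unit sphere and $\mathbb B$ the closed unit ball of $\mathbb R^d$. Fix $p\in\mathbb N$ and $\beta\ge1$, and put $\ell=\lceil\beta\rceil-1$. Let $\mathcal H$ be the set of symmetric matrix functions on $\mathbb R$ whose entries have derivatives of orders $0,\dots,\ell$ bounded by $M$, the last one being $(\beta-\ell)$-Hölder with constant $M$. For $\theta\in\mathbb S^p$ put
$$\Theta(\theta)=\Big\{a\in\mathcal A:\ a(x)=\sum_{j=1}^pA_j(\theta_j\cdot x),\ A_j\in\mathcal H\Big\}.$$
Both $\theta$ and the $A_j$ are unknown, and $p$ may exceed $d$.

Fix a compact convex set $K\ni0$ and a margin $\rho\in(0,1]$, and set
$$U=K+\rho\mathbb B,\qquad \varepsilon=\Delta^{\frac{\beta}{2\beta+1}},\qquad h=\Delta^{\frac14}.$$
Choose a smallest $\varepsilon$-net $\mathbb S_\Delta$ of $\mathbb S$. Choose also a smallest $\varepsilon$-net $\mathcal H_\Delta\subset\mathcal H$ for the norm $\sup_u(1+|u|)^{-2\beta}|A(u)|$. On a unit interval, the $\delta$-entropy of a Hölder ball is at most $C\delta^{-1/\beta}$ ([Kolmogorov and Tikhomirov, 1961]). Summing over the intervals $[i,i+1]$ gives $\log\#\mathcal H_\Delta\le C\varepsilon^{-1/\beta}$.

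A *candidate* is a family $(\vartheta_j,A'_j)_{j\le p}$ in $\mathbb S_\Delta\times\mathcal H_\Delta$, together with the function $a'(x)=\sum_jA'_j(\vartheta_j\cdot x)$. The estimator $\hat a$ is the first candidate that minimizes
$$\Delta\sum_{n=0}^{N-1}|Y_n-a'(X_{n\Delta})|^2+\frac{\varepsilon^2}{\min_j\hat L(\vartheta_j)},\tag{1}$$
where $1/0=\infty$ and
$$Y_n=\frac1\Delta(X_{(n+1)\Delta}-X_{n\Delta})(X_{(n+1)\Delta}-X_{n\Delta})^{\top},\qquad
\hat L(\vartheta)=\inf_{u\in\vartheta\cdot U}\frac\Delta h\sum_{n=0}^{N-1}\mathbf 1_{\{|\vartheta\cdot X_{n\Delta}-u|\le h\}} .$$
The penalty is built from the Florens-Zmirou denominator of the projected path. It excludes narrow ridges along slabs in which the path spends little time.

## Local time.

Let $\mu(A)=\int_0^1\mathbf 1_A(X_t)\,dt$ be the occupation measure. For $\vartheta\in\mathbb S$, let $\Lambda^u_t$ be the semimartingale local time of $\vartheta\cdot X$. The image of $\mu$ under $x\mapsto\vartheta\cdot x$ has the density
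$$L_\vartheta(u)=\int_0^1\big(\vartheta^\top a(X_t)\vartheta\big)^{-1}d\Lambda_t^u\ \ge\ \Lambda^u_1/M .$$
For $\nu>0$ consider the events
$$\mathcal L(\theta)=\Big\{\min_{j\le p}\ \inf_{u\in\theta_j\cdot U}L_{\theta_j}(u)\ge\nu\Big\},\qquad
\mathcal C=\big\{K+2\rho\mathbb B\subset\operatorname{conv}\{X_t:t\le1\}\big\}.$$

**Lemma.** *As $\nu\to0$, $\ \sup_{a\in\mathcal A,\,\theta\in\mathbb S^p}\mathbb P_a(\mathcal C\setminus\mathcal L(\theta))\to0$.*

*Proof.* Write $\theta_j\cdot U=[-u_-,u_+]$, and let $R=\rho+\max_{x\in U}|x|$. By the Dambis, Dubins-Schwarz theorem, $\theta_j\cdot X$ is a time-changed Brownian motion. On $\mathcal C$ it reaches $u_++\rho$ by time one.

By the first Ray-Knight theorem ([Revuz and Yor, 1999], Chapter XI), the local times at this hitting time, taken at the levels $u_++\rho-y$ with $0\le y\le u_++\rho$, have the law of $(|Z_y|^2)$. Here $Z$ is a planar Brownian motion started at $0$. The same argument applies to negative levels. Hence
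$$\mathbb P_a(\mathcal C\setminus\mathcal L(\theta))\le2p\,\mathbb P\Big(\min_{\rho\le y\le R}|Z_y|^2<M\nu\Big).$$
This tends to zero because $Z$ does not return to the origin. □

## Error of the estimator.

Write $\|F\|_A$ for the norm of $L^2(A,dx)$ and $\|F\|_\gamma$ for the norm of $L^2(\gamma)$ when $\gamma$ is a measure.

**Theorem 1.** *Let $\beta\ge1$, $\nu>0$ and $k\ge1$. Then*
$$\sup_{\theta\in\mathbb S^p}\ \sup_{a\in\Theta(\theta)}\mathbb E_a\big[\mathbf 1_{\mathcal L(\theta)}\,\|\hat a-a\|_K^k\big]\le C\Delta^{\frac{k\beta}{2\beta+1}},$$
*where $C$ depends only on $k,d,p,\beta,m,M,K,\rho,\nu$.*

For $\beta=1$ and $k=2$ this is the bound $\Delta^{2/3}$ of the scalar case. The loss here is integrated over $K$ rather than pointwise, and almost no point of $K$ is visited. The estimator does not use $\nu$.

The passage from the path to $K$ rests on the next result, which we prove in the following section. Let $\mathcal R(\theta_1,\dots,\theta_q)$ be the space of functions $\sum_{j\le q}f_j(\theta_j\cdot x)$ with continuous $f_j:\mathbb R\to\mathbb R$.

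**Theorem 2.** *Let $q\in\mathbb N$. There are $c,C>0$, depending only on $q,d,m,M,K,\rho$, with the following property. For every $a\in\mathcal A$ and $0<r<c$ there is an event $\mathcal E_r$ with $\mathbb P_a(\mathcal E_r^c)\le Ce^{-c/\sqrt r}$. On $\mathcal E_r$, simultaneously for all $\theta_1,\dots,\theta_q\in\mathbb S$ that satisfy*
$$\mu\{x:|\theta_j\cdot x-u|\le r\}\ge r^{3/2}\qquad\text{for all }u\in\theta_j\cdot U,\ j\le q,\tag{2}$$
*and for all $F\in\mathcal R(\theta_1,\dots,\theta_q)$,*
$$\int_KF(x)^2\,dx\le r^{-C}\int_0^1F(X_t)^2\,dt.\tag{3}$$

Both the directions and the profiles in (3) may depend on the path. The theorem assumes no structure of $a$ beyond $a\in\mathcal A$.

**Notation.** The constants $c,C$, and those implied by $\lesssim$, may change from line to line. They depend on the fixed quantities listed in the theorems, but never on $a$, the directions, $\Delta$ or $r$. We put $X^*=\sup_{t\le1}|X_t|$. This variable has Gaussian tails, uniformly over $\mathcal A$.

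*Proof of Theorem 1.* The error is bounded, so we may take $\Delta$ small. The splitting of $Y_n$ and the use of the modulus of continuity follow [Chorowski, 2014]. The treatment of least squares on a net is standard.

**1 (Regression form)** Write $Y_n=a(X_{n\Delta})+b_n+\eta_n$ with $\eta_n=Y_n-\mathbb E[Y_n|\mathcal F_{n\Delta}]$. The Itô isometry and the Lipschitz property give $|b_n|\lesssim\sqrt\Delta$. The normalized increments are conditionally sub-Gaussian, so $\mathbb E[e^{c|\eta_n|}|\mathcal F_{n\Delta}]\le C$. Therefore
$$\mathbb E[e^{\langle H,\eta_n\rangle}|\mathcal F_{n\Delta}]\le e^{C|H|^2}$$
for $\mathcal F_{n\Delta}$-measurable matrices $H$ with $|H|\le c$.

For a candidate $a'$ put $G=a'-a$ and $\|G\|_N^2=\Delta\sum_n|G(X_{n\Delta})|^2$. Take for $H$ a small fixed multiple of $\pm G(X_{n\Delta})$. The resulting exponential supermartingales give
$$\mathbb P_a\Big(\Big|\Delta\sum_n\langle G(X_{n\Delta}),\eta_n\rangle\Big|>\tfrac18\|G\|_N^2+y\Big)\le2e^{-cNy},\qquad y>0.$$
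The logarithm of the number of candidates is $\lesssim\varepsilon^{-1/\beta}=N\varepsilon^2$. So with probability at least $1-2e^{-N\varepsilon^2}$, all candidates satisfy
$$\Big|\Delta\sum_n\langle G(X_{n\Delta}),b_n+\eta_n\rangle\Big|\le\tfrac14\|G\|_N^2+C\varepsilon^2.\tag{4}$$

**2 (An event of high probability)** Let $\omega(\Delta)$ be the modulus of continuity of $X$ on $[0,1]$. Let $\mathcal G$ be the event that (4) holds for all candidates, $\omega(\Delta)\le\varepsilon$, and $X^*\le\Delta^{-1/24}$. By [Fischer and Nappo, 2010], $\mathbb E\,\omega(\Delta)^l\le C_l(\Delta\log(2/\Delta))^{l/2}$ for all $l$. Hence $\mathbb P_a(\mathcal G^c)\le C_l\Delta^l$ for all $l$.

In Steps 3 and 4 we work on $\mathcal G\cap\mathcal L(\theta)$.

**3 (Error along the path)** There is a candidate $a^0$ with directions $\vartheta^0_j$ such that $|\vartheta_j^0-\theta_j|\le\varepsilon$ and $|a^0(x)-a(x)|\lesssim\varepsilon(1+|x|)^{2\beta}$.

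Let $z\in U$. The set of times $t$ with $|\theta_j\cdot(X_t-z)|\le h/2$ has measure at least $\nu h/2$. If such a time lies in $[n\Delta,(n+1)\Delta)$, then, since $\varepsilon\le\Delta^{1/3}$,
$$|\vartheta_j^0\cdot(X_{n\Delta}-z)|\le h/2+\omega(\Delta)+\varepsilon(X^*+|z|)\le h .$$
Thus $\hat L(\vartheta_j^0)\ge\nu/2$.

Let $\hat\theta_j$ be the directions of $\hat a$, and put $V=(1+X^*)^{4\beta}$. Comparing the values of (1) at $\hat a$ and $a^0$, and using (4), gives
$$\tfrac12\|\hat a-a\|_N^2+\frac{\varepsilon^2}{\min_j\hat L(\hat\theta_j)}\le\tfrac32\|a^0-a\|_N^2+\frac{2\varepsilon^2}\nu+C\varepsilon^2\lesssim V\varepsilon^2 .$$
Since $\hat a-a$ is Lipschitz and $\omega(\Delta)\le\varepsilon$, we conclude that
$$\|\hat a-a\|_\mu^2\lesssim V\varepsilon^2,\qquad\min_j\hat L(\hat\theta_j)\gtrsim1/V.\tag{5}$$

**4 (From the path to $K$)** Let $3h\le r\le r_0$, where $r_0$ is a small constant. Suppose that $\mathcal E_r$ occurs, with $q=2p$, and that $V\le r^{-1/4}$. The true directions satisfy (2), because their slabs have mass at least $\nu r$.

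Now let $u\in\hat\theta_j\cdot U$. Within distance $r/2$ of $u$, the interval $\hat\theta_j\cdot U$ contains at least $r/(6h)$ points spaced $3h$ apart. The observations counted by $\hat L$ at different such points are distinct. The time step following each of these observations is spent in the slab $\{|\hat\theta_j\cdot x-u|\le r\}$. By (5), this slab has mass at least
$$r\hat L(\hat\theta_j)/6\ge cr^{5/4}\ge r^{3/2}.$$
So (3) applies to every entry of $\hat a-a$. With (5) it gives $\|\hat a-a\|_K\le r^{-C_0}\varepsilon$ for a constant $C_0\ge3$.

**5 (Conclusion)** For every $l$ and $3h\le r\le r_0$ we have shown that
$$\mathbb P_a\big(\mathcal G\cap\mathcal L(\theta)\cap\{\|\hat a-a\|_K>r^{-C_0}\varepsilon\}\big)\le\mathbb P_a(\mathcal E_r^c)+\mathbb P_a(V>r^{-1/4})\le C_lr^l .$$
For $r<3h$ the left side vanishes, because the error is bounded and $r^{-C_0}\varepsilon\ge(3h)^{-3}h^2\to\infty$. Hence $\mathbf 1_{\mathcal G\cap\mathcal L(\theta)}\|\hat a-a\|_K/\varepsilon$ has bounded moments of all orders. The event $\mathcal G^c$ contributes $O(\Delta^k)$. □

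**Corollary.** *Suppose that $dX_t=b(X_t)\,dt+\sigma(X_t)\,dW_t$ and $X_0=0$, with an unknown Borel drift satisfying $|b|\le M$. Then Theorem 1 holds uniformly in $b$. Moreover,*
$$\lim_{y\to\infty}\ \sup_{\Delta,\,\theta,\,a\in\Theta(\theta),\,b}\ \mathbb P_{a,b}\Big(\mathcal C\cap\big\{\|\hat a-a\|_K>y\,\Delta^{\frac\beta{2\beta+1}}\big\}\Big)=0 .$$

*Proof.* For $b=0$ the probability is at most $\mathbb P_a(\mathcal C\setminus\mathcal L(\theta))+C(\nu)y^{-2}$. Let $y\to\infty$ and then $\nu\to0$, using the Lemma.

We add the drift as in [Chorowski, 2014]. The Girsanov density of $\mathbb P_{a,b}$ with respect to $\mathbb P_a$ has second moment at most $e^{M^2/m}$. So $\mathbb E_{a,b}[\Psi]\lesssim\mathbb E_a[\Psi^2]^{1/2}$ for every nonnegative functional $\Psi$ of the path on $[0,1]$. Both claims follow, the first from Theorem 1 with exponent $2k$. □

## Sampling inequality for ridge functions.

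We use two published tools. Let $\varphi_S$ be the centred Gaussian density with covariance $S$, and write $\varphi_t=\varphi_{tI}$. For $a\in\mathcal A$ the diffusion has a transition density $p_t$. For any $M'>M$ and all $0<t\le1$,
$$|p_t(x,y)-\varphi_{ta(x)}(y-x)|\le C\sqrt t\,\varphi_{M't}(y-x),\qquad p_t(x,y)\ge c\,\varphi_{ct}(y-x),\tag{6}$$
with constants depending on $d,m,M,M'$. The first bound is the parametrix estimate ([Friedman, 1964], Chapter 1). It implies $p_t(x,y)\lesssim\varphi_{2Mt}(y-x)$. The second is from [Aronson, 1968], since the generator is a divergence form operator plus a bounded drift.

The second tool is the matrix Freedman inequality ([Tropp, 2011]). Let $E_i$ be $\lambda\times\lambda$ martingale differences with operator norm $\|E_i\|\le R$. Let $Q$ be the larger of the norms of $\sum_iE_iE_i^*$ and $\sum_iE_i^*E_i$, each term being replaced by its conditional expectation given the past. Then
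$$\mathbb P\Big(\Big\|\sum_iE_i\Big\|\ge y,\ Q\le v\Big)\le2\lambda\exp\Big(-\frac{y^2/2}{v+Ry/3}\Big).\tag{7}$$
For independent designs, matrix concentration is a known way to compare empirical and $L^2$ norms ([Cohen et al., 2013]).

Put $H(\vartheta,u)=\{x:\vartheta\cdot x=u\}$ and $D_vF(x)=F(x+v)-F(x)$. We repeatedly use the classical fact that $D_v$ removes the $j$-th ridge when $v\perp\theta_j$ (see [Pinkus, 2015]).

*Proof of Theorem 2.* Steps 1 to 4 show that, with positive probability, a short piece of the path controls all sums of $q$ ridge functions on a small ball. Step 5 finds such balls along every well visited slab. Step 6 passes from the balls to $K$.

**1 (A stable decomposition)** When two directions are close, the ridges of $F$ can be much larger than $F$. We therefore split $F$ into pieces that are Lipschitz, instead of constant, on the hyperplanes.

For a Borel function $G$, let $G^\vartheta(u)$ be the supremum norm plus the Lipschitz constant of $G$ on $H(\vartheta,u)$. Put $[G]_\vartheta=\|G^\vartheta\|_{L^2(\mathbb R)}$. This norm is translation invariant, and multiplication by a bounded Lipschitz function is a bounded operation for it.

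Call a compact convex set $Z\subset2\mathbb B$ *$b$-regular* if for each $j\le q$ there is $w_j$ with $\theta_j\cdot w_j=1$ and $|w_j|\le2$ such that
$$uw_j+y\in Z\quad\text{whenever }u\in\theta_j\cdot Z,\ y\perp\theta_j,\ |y|\le b .$$
We need two facts about this notion.

- The Minkowski sum $Z_\theta=\mathbb B+\sum_jq^{-1}(\mathbb B\cap\theta_j^\perp)$ is $(1/q)$-regular. Indeed, omit the $j$-th disc and let $z$ maximize $\theta_j\cdot x$ over the remaining sum. Then $\theta_j\cdot z\ge1$, and $w_j=z/(\theta_j\cdot z)$ works by symmetry and convexity.
- If $Z$ is $b$-regular and $|v|\le b/6$, then $Z^v=Z\cap(Z-v)$ is $(b/2)$-regular with the same $w_j$. Indeed, for $u\in\theta_j\cdot Z^v$ both $u$ and $u+\theta_j\cdot v$ lie in $\theta_j\cdot Z$. Moreover $uw_j+y+v=(u+\theta_j\cdot v)w_j+y'$ with $y'\perp\theta_j$ and $|y'|\le|y|+3|v|$.

We claim that for $b$-regular $Z$ and $F\in\mathcal R(\theta_1,\dots,\theta_q)$ there are bounded Borel functions $G_j$ with
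$$F=\sum_{j\le q}G_j\ \text{ on }Z,\qquad\sum_{j\le q}[G_j]_{\theta_j}\le C(d,q,b)\,\|F\|_Z.\tag{8}$$

We use induction on $q$. For $q=0$ we have $F=0$. For $q\ge1$, let $\chi$ be a fixed radial Lipschitz probability density on $\theta_q^\perp$, supported in $\{|y|\le b\}$. Put
$$G_q(x)=g(\theta_q\cdot x),\qquad g(u)=\mathbf 1_{\theta_q\cdot Z}(u)\int\chi(y)F(uw_q+y)\,dy .$$
By the Cauchy-Schwarz inequality, $[G_q]_{\theta_q}\le C\|F\|_Z$.

Let $k=\lceil24/b\rceil$. For $x\in Z$ and $u=\theta_q\cdot x$, substitute $uw_q+y=x+kv$ and telescope:
$$G_q(x)-F(x)=k^{d-1}\sum_{i=0}^{k-1}\int_{v\perp\theta_q,\ |v|\le4/k}\chi\big(x-(\theta_q\cdot x)w_q+kv\big)\,D_vF(x+iv)\,dv .$$
Where the factor $\chi$ is nonzero, $x+kv$ lies in $Z$, so $x+iv\in Z^v$ by convexity. Also $D_vF\in\mathcal R(\theta_1,\dots,\theta_{q-1})$ and $\|D_vF\|_{Z^v}\le2\|F\|_Z$.

Insert the decomposition of $D_vF$ on $Z^v$. It is given by explicit formulas, so it is jointly measurable in $(v,x)$. Define $-G_j$ on all of $\mathbb R^d$ as the resulting term with index $j<q$. The factors $\chi$ are uniformly bounded and Lipschitz in $x$, so Minkowski's inequality gives (8).

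**2 (High frequencies of the occupation measure)** In this step $X$ may have any initial law. Fix a smooth function $0\le\psi\le1$ supported in $3\mathbb B$. In Steps 2 and 3, constants may depend on $\psi$.

For a finite signed measure $\gamma$ put $\hat\gamma(\xi)=\int e^{\mathrm i\xi\cdot x}\gamma(dx)$. For an integer $\lambda\ge2$, let $\Xi_\lambda(\gamma)$ be the supremum of the operator norms of the matrices
$$\big(\hat\gamma(\xi+k\vartheta+l\vartheta')\big)_{0\le k,l<\lambda}.$$
The supremum is over those $(\xi,\vartheta,\vartheta')\in\mathbb R^d\times\mathbb S^2$ for which all arguments of $\hat\gamma$ have length in $[\lambda,6\lambda]$. We claim that
$$\mathbb E\,\Xi_\lambda(\psi\mu)\lesssim\lambda^{-1/8}.\tag{9}$$

First fix such a triple. Let $e(u)$ be the column vector $(e^{\mathrm iku})_{0\le k<\lambda}$. The matrix in question equals $\int_0^1\Phi(X_t)\,dt$, where
$$\Phi(x)=\psi(x)e^{\mathrm i\xi\cdot x}\,e(\vartheta\cdot x)\,e(\vartheta'\cdot x)^\top,\qquad\|\Phi(x)\|\le\lambda .$$
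Let $\delta=1/\lceil\lambda^{3/2}\rceil$. The time interval $[0,\delta]$ contributes at most $\lambda^{-1/2}$. For $0\le i\le\delta^{-1}-2$ put
$$T_i=\int_{(i+1)\delta}^{(i+2)\delta}\Phi(X_t)\,dt,\qquad\bar T_i=\mathbb E[T_i|\mathcal F_{i\delta}] .$$

*Occupation bound.* Let $\phi$ be the density of $N(0,4M\delta)$ on $\mathbb R$, and set $S(u)=\delta\sum_i\phi(u-\vartheta\cdot X_{i\delta})$. By (6), the part of this sum with $i\ge i_0$ has conditional mean, given $\mathcal F_{i_0\delta}$, at most
$$C\sum_{1\le n\le1/\delta}\delta(n\delta)^{-1/2}\le C .$$
Expanding $S(u)^n$ and conditioning successively gives $\mathbb ES(u)^n\le n!\,C^n$. The function $S$ is $C\delta^{-1}$-Lipschitz. A union bound over a grid therefore shows that $\sup_{|u|\le3}S(u)\le\lambda^{1/8}$ outside an event of probability $Ce^{-c\lambda^{1/8}}$. In that case Parseval's identity gives, for all unit vectors $z\in\mathbb C^\lambda$,
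$$\delta\sum_i\int\psi(y)\,|z^\top e(\vartheta\cdot y)|^2\,\varphi_{4M\delta}(y-X_{i\delta})\,dy\le2\pi\lambda^{1/8}.\tag{10}$$
We work on the event that (10) holds for both $\vartheta$ and $\vartheta'$.

*Predictable part.* We have $\bar T_i=\int_\delta^{2\delta}\int\Phi(y)p_s(X_{i\delta},y)\,dy\,ds$. Replace $p_s(x,y)$ by $\varphi_{sa(x)}(y-x)$. By (6), (10) and the Cauchy-Schwarz inequality, this changes $\sum_i\bar T_i$ by at most $C\sqrt\delta\,\lambda^{1/8}$ in operator norm.

After the replacement, the entry with frequency $\zeta$ has modulus at most
$$\int|\hat\psi(\zeta')|\,e^{-m\delta|\zeta-\zeta'|^2/2}\,d\zeta'\lesssim\lambda^{-2}.$$
Here we used $|\zeta|\ge\lambda$, $\delta\lambda^2\gtrsim\lambda^{1/2}$ and the rapid decay of $\hat\psi$. Hence $\|\sum_i\bar T_i\|\lesssim\lambda^{-1/2}$.

*Martingale part.* The matrices $E_i=T_i-\bar T_i$ with even $i$ are martingale differences, and so are those with odd $i$. They satisfy $\|E_i\|\le2\lambda^{-1/2}$. For a unit vector $z$,
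$$\mathbb E\big[|E_iz|^2\big|\mathcal F_{i\delta}\big]\le\mathbb E\big[|T_iz|^2\big|\mathcal F_{i\delta}\big]\le\lambda\delta\,\mathbb E\Big[\int_{(i+1)\delta}^{(i+2)\delta}\psi(X_t)\,|z^\top e(\vartheta'\cdot X_t)|^2dt\,\Big|\,\mathcal F_{i\delta}\Big].$$
The analogous bound holds for $E_i^*$, with $\vartheta$ in place of $\vartheta'$. By (6) and (10), $Q\lesssim\lambda\delta\,\lambda^{1/8}\le\lambda^{-3/8}$. Now apply (7) with $y=\lambda^{-1/8}$ to both subsequences.

Altogether, $\|\int_0^1\Phi(X_t)dt\|\lesssim\lambda^{-1/8}$ outside an event of probability $Ce^{-c\lambda^{1/8}}$. Since $\psi$ has compact support, this matrix is a $C\lambda^2$-Lipschitz function of $(\xi,\vartheta,\vartheta')$. Take a union bound over a $\lambda^{-3}$-net of the admissible triples, which has polynomial size. On the exceptional event use $\Xi_\lambda(\psi\mu)\le\lambda$. This proves (9).

**3 (A law of large numbers for all directions)** For a signed measure $\gamma$ on $3\mathbb B$ put
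$$\|\gamma\|_*=\sup\Big|\int g(\vartheta\cdot x)\,g'(\vartheta'\cdot x)\,\gamma(dx)\Big| .$$
The supremum is over $\vartheta,\vartheta'\in\mathbb S$ and over bounded Borel functions $g,g'$ in the unit ball of $L^2(\mathbb R)$.

Take $n$ independent copies of the diffusion on $[0,1]$, each started uniformly in $\mathbb B$. Let $\bar\mu_n$ be the average of their occupation measures, and let $\mu_0=\mathbb E\bar\mu_n$. By (6), the density of $\mu_0$ is bounded above on $\mathbb R^d$ and bounded away from zero on $2\mathbb B$. We claim that, uniformly in $a\in\mathcal A$,
$$\mathbb E\,\|\psi(\bar\mu_n-\mu_0)\|_*\longrightarrow0\qquad(n\to\infty).\tag{11}$$

Suppose first that $g,g'$ are trigonometric polynomials on $[-\pi,\pi]$. Then the integral is bounded by the operator norm of $(\hat\gamma(k\vartheta+l\vartheta'))_{k,l\in\mathbb Z}$.

Call a dyadic square of $\mathbb Z^2$ with side $\lambda$ *oscillating* if $|k\vartheta+l\vartheta'|\ge\lambda$ at all its points. Fix a dyadic $\lambda_0\ge2$. Partition $\mathbb Z^2$ into the maximal oscillating squares of side at least $\lambda_0$ and a remainder.

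- On the remainder, $|k\vartheta+l\vartheta'|\le3\lambda_0$.
- On a maximal square of side $\lambda$, $|k\vartheta+l\vartheta'|\le6\lambda$, because its parent is not oscillating.

For fixed $k$, the condition $|k\vartheta+l\vartheta'|\le t$ confines $l$ to an interval of length $2t$, and the same holds with $k$ and $l$ exchanged. So each row or column contains $O(\lambda_0)$ points of the remainder and meets $O(1)$ maximal squares of each size. This gives
$$\|\gamma\|_*\lesssim\lambda_0\sup_{|\xi|\le3\lambda_0}|\hat\gamma(\xi)|+\sum_{\lambda\ge\lambda_0\ \text{dyadic}}\Xi_\lambda(\gamma),\tag{12}$$
at first with the supremum restricted to trigonometric polynomials.

Apply this to the positive measure $\psi\bar\mu_n$ with $\vartheta=\vartheta'$ and $g=g'$. By (9), almost surely all its one-dimensional projections have bounded densities. Approximation in $L^2$ then removes the restriction for $\gamma=\psi(\bar\mu_n-\mu_0)$.

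For this $\gamma$, the sum in (12) has mean $O(\lambda_0^{-1/8})$ by (9) and the triangle inequality. The function $\hat\gamma$ is $6$-Lipschitz and $\mathbb E|\hat\gamma(\xi)|^2\le1/n$. So for fixed $\lambda_0$ the first term in (12) tends to zero in mean. This proves (11).

**4 (One piece of path controls a ball)** We show that there are constants $T,C,p_0>0$ such that for every $a\in\mathcal A$ and $X_0=0$, with probability at least $p_0$,
$$\int_{\mathbb B}F^2\,dx\le C\int_0^TF(X_t)^2\,dt\quad\text{for every sum $F$ of $q$ continuous ridge functions.}\tag{13}$$
By continuity it suffices to check countably many $F$, so (13) defines an event.

Let $\kappa>0$ be small. Choose $O(\kappa^{-d})$ smooth functions $\psi_\alpha\ge0$ with $\sum_\alpha\psi_\alpha\le1$, with equality on $\frac52\mathbb B$. We take $\psi_\alpha$ supported in a ball $B(x_\alpha,\kappa)\subset3\mathbb B$, where the $x_\alpha$ lie in a grid of mesh $\kappa/d$. By (11) there is $n=n(\kappa)$ such that, with probability at least $3/4$,
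$$\|\psi_\alpha(\bar\mu_n-\mu_0)\|_*\le\kappa^{2d+1},\qquad\|\psi_\alpha\psi_{\alpha'}(\bar\mu_n-\mu_0)\|_*\le\kappa^{2d+1}\qquad\text{for all }\alpha,\alpha'.\tag{14}$$
Assume (14). The constants in the next estimates do not depend on $\kappa$. For both $\gamma=\mu_0$ and $\gamma=\bar\mu_n$,
$$\int\psi_\alpha(x)\,g(\vartheta\cdot x)^2\,\gamma(dx)\lesssim\kappa^{d-1}\|g\|_{L^2(\mathbb R)}^2.\tag{15}$$

Take any directions $\theta_1,\dots,\theta_q$ and any $F\in\mathcal R(\theta_1,\dots,\theta_q)$. Decompose $F$ on $Z=Z_\theta$ as in (8). Let $g_{j\alpha}(u)$ be the value of $\mathbf 1_ZG_j$ at the orthogonal projection of $x_\alpha$ onto $H(\theta_j,u)$, and put
$$\tilde G_j(x)=\sum_\alpha\psi_\alpha(x)\,g_{j\alpha}(\theta_j\cdot x),\qquad\tilde F=\sum_j\tilde G_j .$$
For $x\in B(x_\alpha,\kappa)\cap H(\theta_j,u)$ we have
$$|\mathbf 1_ZG_j(x)-g_{j\alpha}(u)|\le\epsilon_{j\alpha}(u)\,G_j^{\theta_j}(u).$$
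Here $\epsilon_{j\alpha}(u)=1$ if the ball meets the boundary of $Z\cap H(\theta_j,u)$ relative to the hyperplane. Otherwise $\epsilon_{j\alpha}(u)=\kappa$ if the ball meets the hyperplane, and $\epsilon_{j\alpha}(u)=0$ if it does not.

The section of $Z$ is convex and bounded, so there are $O(\kappa^{2-d})$ balls of the first kind. There are $O(\kappa^{1-d})$ of the second kind. Thus $\sum_\alpha\epsilon_{j\alpha}(u)^2\lesssim\kappa^{2-d}$. Both $\mathbf 1_ZG_j$ and $\tilde G_j$ vanish outside $\frac52\mathbb B$. Jensen's inequality, (15) and (8) now give
$$\|\mathbf 1_ZF-\tilde F\|_\gamma^2\lesssim\kappa\,\|F\|_Z^2,\qquad\gamma\in\{\mu_0,\bar\mu_n\}.$$
Since $|g_{j\alpha}|\le G_j^{\theta_j}$, the second part of (14) gives
$$\big|\,\|\tilde F\|_{\bar\mu_n}^2-\|\tilde F\|_{\mu_0}^2\big|\le\kappa^{2d+1}\Big(\sum_{j,\alpha}\|g_{j\alpha}\|_{L^2(\mathbb R)}\Big)^2\lesssim\kappa\,\|F\|_Z^2 .$$
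Combining the two bounds,
$$\|F\|_{\bar\mu_n}\ge\|\mathbf 1_ZF\|_{\mu_0}-C\sqrt\kappa\,\|F\|_Z\ge(c-C\sqrt\kappa)\,\|F\|_Z .$$
Fix $\kappa$ so small that $C\sqrt\kappa\le c/2$. This also fixes $n$. Since $\mathbb B\subset Z$, we obtain $\|F\|_{\mathbb B}\lesssim\|F\|_{\bar\mu_n}$ for all directions and all $F$.

It remains to replace the $n$ copies by a single path. Choose a constant $R$ such that, with probability at least $1/2$, (14) holds and all copies end in $R\mathbb B$. Consider the segments of $X$ on $[2i-1,2i]$, $i\le n$. On configurations whose segments all start in $\mathbb B$, their joint law has the density
$$\prod_{i\le n}|\mathbb B|\,p_1(X_{2i-2},X_{2i-1})$$
with respect to the law of the independent copies. By (6), this density is bounded below by a positive constant when all segments end in $R\mathbb B$. This proves (13) with $T=2n$.

**5 (Good balls along every slab)** Put $s=(q+4)r\le1$. Call a time $\tau$ *good* if the rescaled path $(X_{\tau+s^2t}-X_\tau)/s$ satisfies (13). For a stopping time $\tau$, this path is a diffusion with matrix $a(X_\tau+s\,\cdot)\in\mathcal A$. So a finite stopping time is good with conditional probability at least $p_0$.

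Let $\mathcal Z$ be the set of points $X_\tau$ with $\tau$ good and $\tau+Ts^2\le1$. By scaling, every sum $F$ of $q$ ridge functions satisfies
$$\|F\|_{B(z,s)}\lesssim\|F\|_\mu\qquad\text{for all }z\in\mathcal Z.\tag{16}$$

Let $n_r$ be the largest integer with $n_rTs^2<r^{3/2}$. For small $r$ we have $n_r\gtrsim r^{-1/2}$. Consider the slabs $\{|\vartheta\cdot x-u'|\le2r\}$, where $\vartheta$ runs through an $(r^2/2)$-net of $\mathbb S$ and $u'$ through an $(r/2)$-net of $\{|u|\le\max_U|x|\}$. There are at most $r^{-C}$ of them. For each slab, let $\tau_1$ be its entrance time, and let $\tau_{i+1}$ be the first time from $\tau_i+Ts^2$ onwards at which $X$ lies in the slab. These times are finite because $\vartheta\cdot X$ is recurrent.

Define $\mathcal E_r$ by three requirements:

- For each of these slabs, one of $\tau_1,\dots,\tau_{n_r}$ is good.
- One of the times $iTs^2$, $0\le i<n_r$, is good.
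- $X^*\le1/r$, and $|X_t|\le\rho/4$ for $t\le r^{3/2}$.

The strong Markov property and Gaussian tail bounds give
$$\mathbb P_a(\mathcal E_r^c)\le r^{-C}(1-p_0)^{n_r}+Ce^{-c/r}\le Ce^{-c/\sqrt r}.$$

Suppose that $\mathcal E_r$ occurs and that $\theta_1,\dots,\theta_q$ satisfy (2). Let $u\in\theta_j\cdot U$, and let $(\vartheta,u')$ be the nearest pair in the nets. Along the path, $\theta_j\cdot x-u$ and $\vartheta\cdot x-u'$ differ by at most $r$. So the slab of $(\vartheta,u')$ has mass at least $r^{3/2}$. This forces $\tau_{n_r}+Ts^2\le1$, since otherwise its mass would be at most $n_rTs^2$. We have obtained:

(a) $\mathcal Z\subset r^{-1}\mathbb B$, and $\mathcal Z$ contains a point $z_0$ with $|z_0|\le\rho/4$.

(b) For all $j$ and $u\in\theta_j\cdot U$ there is $z\in\mathcal Z$ with $|\theta_j\cdot z-u|\le3r$.

**6 (From the balls to $K$)** This step is deterministic. We start with a chaining inequality. Let $E$ be a linear subspace of dimension $d'$, and let $P$ be a convex subset of a translate of $E$ with diameter at most $kt$, $k\in\mathbb N$. For $A,A'\subset P$, with $d'$-dimensional measures,
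$$|A'|\int_AF^2\le2|A|\int_{A'}F^2+2k^{d'+2}\int_{v\in E,\,|v|\le t}\int_P|D_vF|^2\,dv.\tag{17}$$
To see this, write $y=x+kv$ for $x\in A$ and $y\in A'$. Then integrate the bound $F(x)^2\le2F(y)^2+2k\sum_{i<k}|D_vF(x+iv)|^2$.

For $J\subset\{1,\dots,q\}$ and $0\le n\le q$ put $t_n=\rho(1-\frac n{2q})$ and
$$\Pi(J,n)=\big\{x:\ |x|\le r^{-1}+t_n,\ \operatorname{dist}(\theta_j\cdot x,\theta_j\cdot K)\le t_n\text{ for }j\in J\big\}.$$
This set is convex. Assume $5r\le\rho/(2q)$. We show by induction on $n=\#J$ that
$$\|F\|_{\Pi(J,n)}\le r^{-C}\,\Gamma_n(F),\qquad\Gamma_n(F)=\sup_{z\in\mathcal Z}\|F\|_{B(z,(n+4)r)},\tag{18}$$
for all $F\in\mathcal R((\theta_j)_{j\in J})$. For $n=0$ there is nothing to prove.

Let $n\ge1$, $\Pi=\Pi(J,n)$ and $\Pi'=\Pi(J,n-1)$. If $j\in J$, $v\perp\theta_j$ and $|v|\le r$, then $D_vF$ has directions in $J\setminus\{j\}$, and $\Gamma_{n-1}(D_vF)\le2\Gamma_n(F)$. Since $\Pi'\subset\Pi(J\setminus\{j\},n-1)$, the induction hypothesis gives
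$$\|D_vF\|_{\Pi'}\le r^{-C}\,\Gamma_n(F).\tag{19}$$
Fix $i\in J$ and distinguish two cases.

*Some $\theta_j$ with $j\in J$ has distance at least $r^2$ from both $\theta_i$ and $-\theta_i$.* The projection $w$ of $\theta_i$ onto $\theta_j^\perp$ then has length at least $r^2/2$. For $|v|\le r^3/4$ put $v''=(\theta_i\cdot v)w/|w|^2$ and $v'=v-v''$. Then $v'\perp\theta_i$, $v''\perp\theta_j$, and both vectors have length at most $r$. We have
$$D_vF(x)=D_{v'}F(x)+D_{v''}F(x+v'),\qquad\Pi+v'\subset\Pi'.$$
So (19) bounds $\|D_vF\|_\Pi$ for all such $v$. Apply (17) with $E=\mathbb R^d$, $A=P=\Pi$, $A'=B(z_0,r)$ and $t=r^3/4$. The ball $A'$ lies in $\Pi$ by (a) and because $0\in K$. This gives (18).

*Every $\theta_j$ with $j\in J$ is within $r^2$ of $\theta_i$ or $-\theta_i$.* Let $u\in\theta_i\cdot\Pi$, and consider the disc $P_u=H(\theta_i,u)\cap(r^{-1}+t_n)\mathbb B$. It meets $\Pi$, and each function $\theta_j\cdot x$ with $j\in J$ varies by at most $4r$ on it. Hence $P_u\subset\Pi'$.

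Split $\theta_i\cdot\Pi\subset\theta_i\cdot U$ into $O(1/r)$ intervals of length at most $r$. By (b), each interval has a point $z\in\mathcal Z$ with $|\theta_i\cdot z-u|\le4r$ for all its levels $u$. Then $B(z,5r)\cap H(\theta_i,u)$ is a disc of radius at least $3r$, and it is contained in $P_u$. Apply (17) with this disc as $A'$, and with $E=\theta_i^\perp$, $A=P=P_u$ and $t=r$. Integrating over $u$ and using (19) gives (18).

Finally take $J=\{1,\dots,q\}$. For small $r$ we have $K\subset\Pi(J,q)$, and $\Gamma_q(F)\lesssim\|F\|_\mu$ by (16). So (18) yields (3). □

## Optimality.

**Theorem 3.** *Let $\beta\ge1$ and suppose that $K$ has interior points. There is $c>0$ such that, for all sufficiently small $\nu$ and $\Delta$,*
$$\inf_{\tilde a}\ \sup_{\theta\in\mathbb S^p}\ \sup_{a\in\Theta(\theta)}\mathbb P_a\Big(\mathcal C\cap\mathcal L(\theta)\cap\big\{\|\tilde a-a\|_K\ge c\Delta^{\frac\beta{2\beta+1}}\big\}\Big)\ge c ,$$
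*where the infimum is over all estimators. Hence the rate in Theorem 1 and in the Corollary is minimax.*

*Proof.* As in the scalar case ([Hoffmann, 1999]), we perturb by small bumps. Take all $\theta_j$ equal to the first coordinate vector $e_1$, and put $\delta=\Delta^{1/(2\beta+1)}$. Fix a cube in $K$ with sides parallel to the axes, and a smooth bump $\psi\ne0$ supported in $[0,1]$. Place of order $1/\delta$ disjoint intervals $[u_i,u_i+\delta]$ in the first side of the cube. For $\omega_i\in\{0,1\}$ set
$$a_\omega(x)=I+\kappa\varepsilon\sum_i\omega_i\,\psi\Big(\frac{x_1-u_i}\delta\Big)e_1e_1^\top .$$
For small $\kappa$ these matrices lie in $\Theta(\theta)$. The Varshamov-Gilbert lemma ([Tsybakov, 2009], Chapter 2) provides $e^{c/\delta}$ of them with mutual $L^2(K)$ distances at least $2c\kappa\varepsilon$.

Apply (6) with $(m,M,M')$ replaced by $(\frac12,\frac54,\frac32)$. Under $a_\omega$ this gives
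$$|p_\Delta(x,y)-\varphi_\Delta(y-x)|\lesssim(\kappa\varepsilon+\sqrt\Delta)\,\varphi_{3\Delta/2}(y-x).$$
So each transition has $\chi^2$-divergence $O(\kappa^2\varepsilon^2+\Delta)$ from the Brownian transition. By the chain rule, the law of the data has Kullback-Leibler divergence $O(\kappa^2/\delta+1)$ from the Brownian law. Fano's inequality then shows that the average over $\omega$ of $\mathbb P_{a_\omega}(\|\tilde a-a_\omega\|_K<c\kappa\varepsilon)$ is $O(\kappa^2+\delta)$.

On the other hand, $\mathbb E\sup_{t\le1}|X_t-W_t|^2\lesssim\varepsilon^2$. With positive probability, the convex hull of $(W_t)_{t\le1}$ contains $K+3\rho\mathbb B$. Together with the Lemma, this gives $\mathbb P_{a_\omega}(\mathcal C\cap\mathcal L(\theta))\ge c_0$ for small $\nu$ and $\Delta$, with $c_0>0$ independent of $\kappa$ and $\omega$. It remains to choose $\kappa$ and $\Delta$ so small that the Fano bound is below $c_0/2$. □

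**Remark.** The restriction to the hull and the assumption of univariate profiles are both needed. Two coefficients in $\mathcal A$ that agree outside a closed set produce the same path until that set is hit.

- Every point outside the hull lies in the interior of a closed half-space that the path has missed. Adding a ridge supported in this half-space leaves the data unchanged.
- Let $x$ be an interior point of $K$ with $(x_1,x_2)\ne0$. Planar Brownian motion does not hit points. So for $a=I$, with positive probability, $\mathcal C$ occurs and the first two coordinates avoid a small disc around $(x_1,x_2)$. Consistent estimation on $\mathcal C$ is therefore impossible once $a$ may be an arbitrary smooth function of two coordinates.

## References

[Aronson, 1968] Aronson, D. G. (1968). Non-negative solutions of linear parabolic equations. *Ann. Scuola Norm. Sup. Pisa*, 22.

[arXiv:2612.43998] Minimax estimation of the diffusion coefficient of a multidimensional stochastic process via neural networks. *Preprint.*

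[Chen, 1991] Chen, H. (1991). Estimation of a projection-pursuit type regression model. *Ann. Statist.*, 19.

[Chorowski, 2014] Chorowski, J. (2014). L² error bounds for the Florens-Zmirou estimator. *Note, Statistik stochastischer Prozesse.*

[Cohen et al., 2013] Cohen, A., Davenport, M. A. and Leviatan, D. (2013). On the stability and accuracy of least squares approximations. *Found. Comput. Math.*, 13.

[Fischer and Nappo, 2010] Fischer, M. and Nappo, G. (2010). On the moments of the modulus of continuity of Itô processes. *Stochastic Analysis and Applications*, 28(1).

[Florens-Zmirou, 1993] Florens-Zmirou, D. (1993). On estimating the diffusion coefficient from discrete observations. *J. Appl. Prob.*, 30.

[Friedman, 1964] Friedman, A. (1964). *Partial Differential Equations of Parabolic Type.* Prentice-Hall.

[Friedman and Stuetzle, 1981] Friedman, J. H. and Stuetzle, W. (1981). Projection pursuit regression. *J. Amer. Statist. Assoc.*, 76.

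[Gloter and Yoshida, 2026] Gloter, A. and Yoshida, N. (2026). Risk comparison theorems and application to deep learning of diffusion coefficients. arXiv:2609.13898.

[Hoffmann, 1999] Hoffmann, M. (1999). $L_p$ estimation of the diffusion coefficient. *Bernoulli*, 5.

[Hoffmann and Ray, 2022] Hoffmann, M. and Ray, K. (2022). Nonparametric Bayesian estimation in a multidimensional diffusion model with high frequency data. arXiv:2211.12267.

[Kolmogorov and Tikhomirov, 1961] Kolmogorov, A. N. and Tikhomirov, V. M. (1961). ε-entropy and ε-capacity of sets in functional spaces. *Amer. Math. Soc. Transl. Ser. 2*, 17.

[Pinkus, 2015] Pinkus, A. (2015). *Ridge Functions.* Cambridge University Press.

[Revuz and Yor, 1999] Revuz, D. and Yor, M. (1999). *Continuous Martingales and Brownian Motion.* Springer, 3rd edition.

[Stone, 1985] Stone, C. J. (1985). Additive regression and other nonparametric models. *Ann. Statist.*, 13.

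[Tropp, 2011] Tropp, J. A. (2011). Freedman's inequality for matrix martingales. *Electron. Commun. Probab.*, 16.

[Tsybakov, 2009] Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation.* Springer.
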